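\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd,xspace,booktabs,hyperref}

\spnewtheorem{requirement}{Requirement}{\bfseries}{\rmfamily}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Bas}{\mathbb{B}}
\newcommand{\Typ}{\mathbb{T}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}
\newcommand{\n}[1]{\mathtt{#1}}
\newcommand{\sparql}{\textsc{sparql}\xspace}
\newcommand{\dlliter}{\textit{DL-Lite}$_{\mathcal R}$\xspace}
\newcommand{\alchi}{$\mathcal{ALCHI}$\xspace}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}
\newcommand{\SELECT}{\op{select}}
\newcommand{\JOIN}{\mathrel{\op{join}}}
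\newcommand{\UNION}{\mathrel{\op{union}}}
\newcommand{\OPT}{\mathrel{\op{opt}}}
\newcommand{\MINUS}{\mathrel{\op{minus}}}
\newcommand{\FILTER}{\mathrel{\op{filter}}}
\newcommand{\AEXP}{\textnormal{\textsc{AExp}(pol)}\xspace}
\newcommand{\DP}{\mathsf{D}^{\mathsf P}_2}
\newcommand{\SP}{\Sigma^{\mathsf P}_2}
\newcommand{\PP}{\Pi^{\mathsf P}_2}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\aDom}{\mathsf{aDom}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\certAns}{\mathsf{certAns}}
\newcommand{\mCanAns}{\mathsf{mCanAns}}
\newcommand{\mcp}{\mathsf{mcp}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\rol}{\mathsf{rol}}
\newcommand{\Name}{\mathsf{Name}}
\newcommand{\Walk}{\mathit{Walk}}
\newcommand{\Bit}{\mathit{Bit}}
\newcommand{\Amb}{\mathit{Amb}}

\title{Certain Answers to a \sparql Query\\ without a Canonical Model}
\author{Claude}
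\date{Autonomous unpublished manuscript}
\titlerunning{Certain Answers to a \sparql Query without a Canonical Model}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Corman and Xiao stated five requirements for reconciling \sparql with certain
answers over a Knowledge Base (KB). They proposed a semantics for queries with
\texttt{SELECT}, \texttt{UNION} and \texttt{OPTIONAL}, assuming that the KB has a
canonical model. We remove this assumption. Under set semantics, we define answers
over every satisfiable first-order KB, for queries that may also use \texttt{MINUS}
and filters on equality and boundness. Our semantics meets the five requirements and
three further ones, and it corrects a failure of the earlier proposal on nested
queries. It is decidable for \alchi KBs in a flat normal form, with $\DP$-complete
data complexity, and it is first-order rewritable for \dlliter. For \dlliter and for
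flat Horn KBs, combined complexity is complete for alternating exponential time with
polynomially many alternations. The lower bound also applies to the earlier
semantics, whose announced \textsc{PSpace} bound therefore fails unless
$\textsc{PSpace}=\textsc{NExpTime}$.
\end{abstract}

\section{Introduction}

\sparql queries are often posed over data that comes with a background theory, the
two forming a \emph{Knowledge Base} (KB). For unions of conjunctive queries (UCQs),
the accepted meaning of a query over a KB is given by its \emph{certain answers},
which are those that hold in all models. This definition does not carry over to
\sparql, whose \texttt{OPTIONAL} operator tests for missing information and returns
partial answers. Disjunctive knowledge adds to the difficulty, as
Example~\ref{ex:intro} shows.

\begin{example}\label{ex:intro}\ \\
$\A=\{\n{Driver}(\n{Alice}),\ \n{carLicense}(\n{Bob},\n{L1}),\
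\n{issuedIn}(\n{L1},\n{Rome})\}$\\
$\T=\{\n{Driver}\sqsubseteq\exists\n{carLicense}\sqcup\exists\n{truckLicense}\}$\\
$q\ =\SELECT_{\{x,z\}}\,((\n{carLicense}(x,y)\UNION\n{truckLicense}(x,y))
\OPT\n{issuedIn}(y,z))$
\end{example}

The query asks for license holders, with the place of issue when available. It should
return Bob with Rome, and also Alice, who has a license of an unknown kind. The
\sparql entailment regimes~\cite{regimes} do not return Alice.

Building on~\cite{ahmetaj}, Corman and Xiao~\cite{cx} listed five requirements for a
semantics that extends both certain answers and \sparql answers over a plain graph.
Their main result says that the requirements can be met for queries with
\texttt{SELECT}, \texttt{UNION}, joins and \texttt{OPTIONAL}, over Description Logics
(DLs) in which every KB has a \emph{canonical model}. The KB of
Example~\ref{ex:intro} has none. They left open the treatment of other DLs and
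operators, a more declarative definition, data complexity, and first-order (FO)
rewritability.

This article shows that canonical models are not needed. After the preliminaries in
Section~\ref{sec:prelim}, Section~\ref{sec:existing} reviews earlier proposals. It
includes a query on which the semantics of~\cite{cx} violates two of the five
requirements. Section~\ref{sec:req} adds three requirements: completeness, soundness
and invariance. Our main result is Proposition~\ref{prop:main} in
Section~\ref{sec:sem}: one semantics meets all eight, over every satisfiable
first-order KB, and with \texttt{MINUS} and \texttt{FILTER} added to the query
language. It is based on \emph{irreducible} models, which generalize canonical models
that are cores. We prove that these models suffice for \alchi KBs in a flat normal
form. For such KBs, Section~\ref{sec:complexity} derives decidability and the exact
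data complexity, as well as the exact combined complexity in the Horn case and
FO-rewritability for \dlliter. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We fix disjoint countably infinite sets of individuals, concept names, role names and
variables. As in~\cite{cx}, we use set semantics and do not allow variables in place
of concept or role names.

\subsection{\textsc{rdf} and \sparql}

A \emph{graph} is a set of atoms $A(d)$ and $r(d,e)$, with $A$ a concept name and $r$
a role name. A \emph{triple pattern} $\alpha$ is an atom over individuals and
variables. \emph{Queries} are given by
$$q::=\alpha\mid\SELECT_X\,q\mid q\UNION q\mid q\JOIN q\mid q\OPT q\mid q\MINUS q
\mid q\FILTER\gamma$$
where $\gamma$ is a Boolean combination of conditions $\mathit{bound}(x)$, $x=y$ and
$x=c$. The set $\vars(q)$ consists of the variables of a triple pattern. It is $X$
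for $\SELECT_X\,q_1$, where $X\subseteq\vars(q_1)$. It is inherited from the left
operand for $\MINUS$ and $\FILTER$, and from both operands otherwise. SUJO is the
fragment without $\MINUS$ and $\FILTER$, and SJO also excludes $\UNION$. A \emph{UCQ}
is a union of queries $\SELECT_X(\alpha_1\JOIN\cdots\JOIN\alpha_m)$ that share the
same $X$.

A \emph{mapping} $\omega$ is a function on a finite set $\dom(\omega)$ of variables.
We write $\omega\preceq\rho$ if $\omega$ is a restriction of $\rho$, and
$\omega\sim\rho$ if the two agree on their common variables. For sets of mappings,
let
\begin{align*}
\Omega_1\bowtie\Omega_2&=\{\omega_1\cup\omega_2\mid
 \omega_1\in\Omega_1,\ \omega_2\in\Omega_2,\ \omega_1\sim\omega_2\},\\
\Omega_1\setminus\Omega_2&=\{\omega_1\in\Omega_1\mid
 \text{no }\omega_2\in\Omega_2\text{ has }\omega_1\sim\omega_2\}.
\end{align*}
The set $\Omega_1-\Omega_2$ is defined like $\Omega_1\setminus\Omega_2$, but counts
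only those $\omega_2$ that share a variable with $\omega_1$. The set $\ev{q}_\I$ of
\emph{answers} to $q$ over a graph $\I$ is defined as usual~\cite{perez,sparql11}.
For a triple pattern, it contains the mappings on $\vars(\alpha)$ that send $\alpha$
into $\I$. The operators $\UNION$, $\JOIN$ and $\MINUS$ denote $\cup$, $\bowtie$ and
$-$. The operator $\SELECT_X$ restricts mappings to $X$, and $\FILTER$ keeps those
that make $\gamma$ true. Finally,
$$\ev{q_1\OPT q_2}_\I=(\ev{q_1}_\I\bowtie\ev{q_2}_\I)\cup
(\ev{q_1}_\I\setminus\ev{q_2}_\I).$$

We take from~\cite{cx} the family $\adm(q)$ of \emph{admissible} domains, and add the
last line:
\begin{align*}
\adm(\alpha)&=\{\vars(\alpha)\}\\
\adm(\SELECT_X\,q_1)&=\{X\cap Y\mid Y\in\adm(q_1)\}\\
\adm(q_1\UNION q_2)&=\adm(q_1)\cup\adm(q_2)\\
\adm(q_1\JOIN q_2)&=\{X_1\cup X_2\mid X_1\in\adm(q_1),\ X_2\in\adm(q_2)\}\\
\adm(q_1\OPT q_2)&=\adm(q_1)\cup\adm(q_1\JOIN q_2)\\
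\adm(q_1\MINUS q_2)&=\adm(q_1\FILTER\gamma)=\adm(q_1).
\end{align*}

\subsection{Knowledge Bases, Certain Answers and Universal Sets}

A KB $\K=\tup{\T,\A}$ consists of an \emph{ABox} $\A$, which is a finite graph over
individuals, and a \emph{TBox} $\T$. Unless we say otherwise, $\T$ is any finite set
of FO sentences over concept names, role names and individuals. All KBs are assumed
to be satisfiable. The individuals that occur in $\K$ form the set $\aDom(\K)$, and a
mapping is \emph{named} if all its values are in this set.

Models are countable. They interpret each element of $\aDom(\K)$ as itself, and their
other elements are not individuals. We view models as graphs, and ABoxes as
interpretations (the empty ABox as one element without atoms). The set
$\certAns(q,\K)$ of \emph{certain answers} consists of the named mappings that belong
to $\ev q_\I$ for all models $\I$ of $\K$.

A \emph{homomorphism} preserves atoms and fixes $\aDom(\K)$ pointwise. A set $\M$ of
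models of $\K$ is \emph{universal} if every model of $\K$ receives a homomorphism
from a member of $\M$~\cite{dnr,alviano}. A model $\Can$ is \emph{canonical} if
$\{\Can\}$ is universal. It is a \emph{core} if all its endomorphisms are
automorphisms.

Our algorithms concern \alchi. A \emph{role} $R$ is a role name or its inverse. A
\emph{basic concept} is a concept name or an \emph{existential concept}
$\exists R.A$, where $A$ is a concept name or $\top$. A TBox or KB is \emph{flat} if
its axioms have the forms
$$B_1\sqcap\dots\sqcap B_k\sqsubseteq B'_1\sqcup\dots\sqcup B'_m,\qquad
R\sqsubseteq S,\qquad R\sqcap S\sqsubseteq\bot,$$
with basic concepts $B_i,B'_j$ and $k,m\ge0$. It is \emph{Horn} if $m\le1$ in all
axioms. Every \dlliter TBox~\cite{dllite} is flat and Horn once negations are moved
to the left. Every \alchi TBox can be made flat by giving fresh names to its
subconcepts. We assume that flat KBs have a nonempty ABox.

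\section{Querying a DL KB with \sparql: Earlier Proposals}\label{sec:existing}

The entailment regimes~\cite{regimes} apply the \sparql operators to entailed facts,
and so miss certain answers to UCQs. Ahmetaj et al.~\cite{ahmetaj} consider
well-designed queries and keep maximal mappings that extend to an answer in every
model. This can drop \sparql answers even when the TBox is empty. Both points are
discussed in~\cite{cx}.

The semantics of Corman and Xiao~\cite{cx} applies to a SUJO query $q$ and a
canonical model $\Can$. A \emph{branch} $q'$ of $q$ is obtained by keeping one
operand of each $\UNION$. For each branch $q'$ and each
$\rho\in\ev q_\Can\cap\ev{q'}_\Can$, the set $\mCanAns(q,\K)$ contains the maximal
named restrictions of $\rho$ with domain in $\adm(q')$. Their main
result~\cite[Proposition~2]{cx} relies on every answer to $q$ being an answer to some
branch. This can fail.

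\begin{example}\label{ex:bug}\ \\
$\A=\{A(a),B(b_1),B(b_2),r_1(b_1,c),r_2(b_2,c)\}$, \quad $\T=\emptyset$\\
$q\ =A(x)\OPT(B(y)\OPT(r_1(y,x)\UNION r_2(y,x)))$
\end{example}

Both answers to the inner $\OPT$ send $x$ to $c$, so $\ev q_\A=\{\{x\mapsto a\}\}$.
In the branch that keeps $r_i$, the inner $\OPT$ also has the answer
$\{y\mapsto b_{3-i}\}$. The only answer to that branch is therefore
$\{x\mapsto a,y\mapsto b_{3-i}\}$. Hence $\mCanAns(q,\tup{\emptyset,\A})=\emptyset$,
which violates Requirements~\ref{r:sparql} and~\ref{r:opt} below. We will keep the
idea of maximal admissible restrictions, but treat $\UNION$ differently.

Another option follows the epistemic queries of~\cite{eql}: if $q$ is a UCQ, return
its certain answers, and otherwise apply the top operator of $q$ to the results for
its operands. We call this the \emph{blockwise} semantics. It meets the five
requirements of~\cite{cx} over any KB, since each evaluation step is either a UCQ or
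an ordinary \sparql operation. But it misses Alice in Example~\ref{ex:intro}. It
still does so when only $x$ is selected, although the query is then equivalent to a
UCQ and Alice is an answer in every model. So the five requirements alone are too
weak, and we will strengthen them.

Core canonical models have been used to interpret negation over
$\mathcal{ELH}_\bot$~\cite{bf} and existential rules~\cite{ekm}, and to validate
\textsc{shacl} constraints over Horn DLs~\cite{shacl1,shacl2}. These works rely on a
single model. In the Horn case our model is of the same kind, and we do not claim its
construction as new. With disjunction, one might think of using all
inclusion-minimal models, but reasoning over these is undecidable already for
$\mathcal{EL}$~\cite{minimal}.

\section{Requirements}\label{sec:req}

Let $\ans(q,\K)$ be the set of answers under a candidate semantics. The first five
requirements are those of~\cite{cx}, now imposed on our whole query language.

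\begin{requirement}[Certain answer compliance]\label{r:ucq}
If $q$ is a UCQ, then $\ans(q,\K)=\certAns(q,\K)$.
\end{requirement}
\begin{requirement}[\sparql answer compliance]\label{r:sparql}
$\ans(q,\tup{\emptyset,\A})=\ev q_\A$.
\end{requirement}
\begin{requirement}[$\OPT$ extension]\label{r:opt}
Every member of $\ans(q_1,\K)$ is a restriction of a member of
$\ans(q_1\OPT q_2,\K)$.
\end{requirement}
\begin{requirement}[Variable binding]\label{r:adm}
If $\omega\in\ans(q,\K)$, then $\dom(\omega)\in\adm(q)$.
\end{requirement}
\begin{requirement}[Binding provenance]\label{r:prov}
Let $\{i,j\}=\{1,2\}$. If $\omega\in\ans(q_1\UNION q_2,\K)$ and
$\dom(\omega)\notin\adm(q_i)$, then $\omega\in\ans(q_j,\K)$.
\end{requirement}

The defect of the blockwise semantics is that it loses mappings on which all models
agree. The next requirement forbids this for all queries.

\begin{requirement}[Completeness]\label{r:comp}
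$\certAns(q,\K)\subseteq\ans(q,\K)$.
\end{requirement}

Conversely, the positive content of an answer should follow from the KB. Let $q^+$ be
obtained from $q$ by replacing, bottom-up, $q_1\OPT q_2$ with
$q_1\UNION(q_1\JOIN q_2)$, and both $q_1\MINUS q_2$ and $q_1\FILTER\gamma$ with
$q_1$.

\begin{requirement}[Soundness]\label{r:sound}
Every member of $\ans(q,\K)$ is named, extends to an answer to $q$ in some model of
$\K$, and extends to an answer to $q^+$ in every model of $\K$.
\end{requirement}

The last requirement limits the dependence of answers on syntax.

\begin{requirement}[Invariance]\label{r:inv}
(a) KBs with the same models give the same answers. (b) Suppose that
$\vars(q_1)=\vars(q_2)=X$ and that $\ev{q_1}_\I=\ev{q_2}_\I$ for all models $\I$ of
$\K$. Then $\ans(q_1,\K)$ and $\ans(q_2,\K)$ contain the same mappings with
domain~$X$.
\end{requirement}

Part (b) cannot be extended to mappings with smaller domains.

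\begin{proposition}\label{prop:imp}
Under any semantics that meets Requirements~\ref{r:ucq} and~\ref{r:opt}, there are
two SJO queries that have the same projected variables and agree on all graphs, but
have different answers over a \dlliter KB.
\end{proposition}
\begin{proof}
Let $\K=\tup{\{A\sqsubseteq\exists r\},\{A(a)\}}$ and $q=\SELECT_{\{x\}}\,r(x,y)$.
The queries $q\OPT r(x,z)$ and $\SELECT_{\{x,z\}}\,r(x,z)$ agree on all graphs. By
Requirement~\ref{r:ucq}, the second has no answer over $\K$, whereas $q$ has one. By
Requirement~\ref{r:opt}, the first has one too.\qed
\end{proof}

\section{Semantics}\label{sec:sem}

We first define answers relative to any universal set of models
(Section~\ref{sec:mcp}), and then choose the set (Section~\ref{sec:irr}).
Table~\ref{tab:sem} compares the result with earlier proposals.

\begin{table}[tb]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
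\textbf{Semantics}&\textbf{KBs}&\textbf{Queries}&\textbf{Requirements}\\
\toprule
Entailment regimes~\cite{regimes}&\textsc{owl} profiles&all&fails \ref{r:ucq}\\
$\mCanAns$~\cite{cx}&with a canonical model&SUJO&fails \ref{r:sparql}, \ref{r:opt}\\
Blockwise&all&all&fails \ref{r:comp}, \ref{r:inv}\\
$\mcp$ (Definition~\ref{def:int})&all&all&meets \ref{r:ucq}--\ref{r:inv}\\
\bottomrule
\end{tabular}
\vspace{2mm}
\caption{Semantics for the queries of Section~\ref{sec:prelim}. The lists of
failures are not exhaustive.}\label{tab:sem}
\end{table}

\subsection{Maximal Certain Parts}\label{sec:mcp}

In Example~\ref{ex:bug}, passing to a branch changes the test for the absence of a
match. We therefore choose operands of $\UNION$ when a match is built, but use the
whole subquery in such tests.

\begin{definition}[Outcomes and parts]
A \emph{choice} $\beta$ for $q$ selects one operand of each occurrence of $\UNION$.
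The family $\adm_\beta(q)$ and the set $\ev q^\beta_\I$ are defined like $\adm(q)$
and $\ev q_\I$, except that each $\UNION$ returns the value of its selected operand,
and
\begin{align*}
\ev{q_1\OPT q_2}^\beta_\I&=(\ev{q_1}^\beta_\I\bowtie\ev{q_2}^\beta_\I)\cup
(\ev{q_1}^\beta_\I\setminus\ev{q_2}_\I),\\
\ev{q_1\MINUS q_2}^\beta_\I&=\ev{q_1}^\beta_\I-\ev{q_2}_\I.
\end{align*}
An \emph{outcome} of $q$ in $\I$ is a pair $(\beta,\rho)$ with
$\rho\in\ev q^\beta_\I$. Its \emph{parts} are the named mappings $\omega\preceq\rho$
with $\dom(\omega)\in\adm_\beta(q)$.
\end{definition}

It remains to combine several models. If we took maximal parts in each model and
intersected the results, we would lose an answer whose optional variables are bound
differently in different models. If we intersected first and kept the globally
maximal mappings, we would lose \sparql answers, as in~\cite{ahmetaj}. So we intersect
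first, and then maximize inside each outcome separately.

\begin{definition}[Maximal certain parts]
Let $\M$ be a universal set of models of $\K$. A mapping is a \emph{certain part} for
$q$ if, in every $\I\in\M$, it is a part of some outcome of $q$. It belongs to
$\mcp(q,\M)$ if, for some outcome of $q$ in some $\I\in\M$, it is $\preceq$-maximal
among those parts of this outcome that are certain.
\end{definition}

\subsection{Irreducible Models}\label{sec:irr}

The set of all models is universal, but using it would violate
Requirement~\ref{r:sparql}, because models may contain facts that nothing in the KB
calls for. We discard such a model whenever an irreducible one can replace it.

\begin{definition}[Intended models]\label{def:int}
A model $\I$ of $\K$ is \emph{irreducible} if every homomorphism $h:\J\to\I$ from a
model $\J$ of $\K$ has a \emph{section}, i.e.\ a homomorphism $s:\I\to\J$ with
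$h\circ s=\mathrm{id}$. A model is \emph{intended} if it is irreducible or receives
no homomorphism from an irreducible model. We set $\mcp(q,\K)=\mcp(q,\M)$, where $\M$
is the set of intended models.
\end{definition}

The intended models form a universal set by construction. In Example~\ref{ex:intro}
there are two up to isomorphism, each giving Alice one anonymous license. The answers
are $\{x\mapsto\n{Bob},z\mapsto\n{Rome}\}$ and $\{x\mapsto\n{Alice}\}$, as desired.
We can now state our main result.

\begin{proposition}\label{prop:main}
The semantics $\mcp$ meets Requirements~\ref{r:ucq}--\ref{r:inv} for all satisfiable
first-order KBs and all queries of Section~\ref{sec:prelim}. Apart from
Requirements~\ref{r:sparql} and~\ref{r:inv}(a), this remains true if the intended
models are replaced with any universal set.
\end{proposition}

It extends the semantics of~\cite{cx}, outside the situation of
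Example~\ref{ex:bug}.

\begin{proposition}\label{prop:agree}
Let $\Can$ be a canonical model of $\K$. If $q$ is a SUJO query with no $\UNION$
inside the right operand of an $\OPT$, then $\mcp(q,\{\Can\})$ equals
$\mCanAns(q,\K)$ computed over $\Can$. If $\Can$ is a core, then it is the only
intended model up to isomorphism.
\end{proposition}

Irreducible models may be infinite, and their definition quantifies over all models.
For flat KBs, we show that there are enough of them and that they have a simple
shape.

\begin{proposition}\label{prop:flat}
Let $\K$ be flat. Every model of $\K$ receives a homomorphism from an irreducible
model, so all intended models are irreducible. Up to isomorphism, they form a class
of forests of bounded outdegree that is effectively definable in monadic second-order
logic (MSO). If $\K$ is also Horn, there is exactly one up to isomorphism.
\end{proposition}

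The proof builds a forest top-down along a given model. At each node, it meets the
existential concepts with a weakest possible set of children. This kind of minimality
can be expressed in MSO, and it suffices to construct sections.

\section{Complexity}\label{sec:complexity}

We study the following problem.
\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{$\op{eval}_\mcp$}\\
\textbf{Input}:&satisfiable KB $\K$, query $q$, named mapping $\omega$\\
\textbf{Decide}:&$\omega\in\mcp(q,\K)$
\end{tabular}}
\end{center}
Over arbitrary first-order KBs, Requirement~\ref{r:ucq} makes every semantics
undecidable, so we turn to flat KBs. For \emph{data} complexity we fix the TBox, the
query, and the finite vocabulary of the ABox. We call a TBox $\T$
\emph{FO-rewritable} if, for every query, ABox vocabulary and set $X$ of variables,
one FO formula defines the answers with domain $X$ in all ABoxes consistent
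with~$\T$.

The class $\DP$ consists of the intersections of a $\SP$ language with a $\PP$
language. The class \AEXP is alternating exponential time with polynomially many
alternations. It lies between \textsc{NExpTime} and \textsc{ExpSpace}.
Table~\ref{tab:compl} collects our results.

\begin{table}[tb]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\textbf{KBs}&\textbf{Data}&\textbf{Combined}\\
\toprule
\dlliter&FO-rewritable&\AEXP-complete\\
flat Horn&\textsc{PTime}-complete&\AEXP-complete\\
flat&$\DP$-complete&decidable, \AEXP-hard\\
\bottomrule
\end{tabular}
\vspace{2mm}
\caption{Complexity of $\op{eval}_\mcp$. All lower bounds hold for SJO
queries.}\label{tab:compl}
\end{table}

\begin{proposition}\label{prop:dec}
Over flat KBs, $\op{eval}_\mcp$ is decidable, and it is $\DP$-complete in data
complexity. Hardness holds for an $\mathcal{ALC}$ TBox and an SJO query.
\end{proposition}

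An \alchi KB that is not flat can be flattened first. If we forget the fresh names in
the resulting irreducible models, we obtain a universal set for the original KB. By
Propositions~\ref{prop:main} and~\ref{prop:dec}, this gives a decidable semantics for
all of \alchi that meets every requirement except possibly~\ref{r:inv}(a).

\begin{proposition}\label{prop:horn}
Over flat Horn KBs, $\op{eval}_\mcp$ is in \AEXP in combined complexity and
\textnormal{\textsc{PTime}}-complete in data complexity. Every \dlliter TBox is
FO-rewritable.
\end{proposition}

The matching lower bound does not depend on our choice of models.

\begin{proposition}\label{prop:hard}
There is a fixed \dlliter KB $\K_0$ such that, for every universal set $\M$ of models
of $\K_0$, it is \AEXP-hard to decide whether the empty mapping belongs to
$\mcp(q,\M)$ for a given SJO query $q$.
\end{proposition}

By Proposition~\ref{prop:agree}, this also holds for $\mCanAns$, whichever canonical
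model is used. So the \textsc{PSpace} upper bound for SJO and SUJO queries
in~\cite[Table~2]{cx} would imply $\textsc{PSpace}=\textsc{NExpTime}$. The reason is
that a query with nested $\OPT$ and $\SELECT$ can inspect the anonymous part of a
model to an exponential depth.

\section{Conclusion and Perspectives}

Certain answers and \sparql answers can be reconciled without a canonical model, and
under stronger requirements than those of~\cite{cx}. The resulting semantics depends
only on the models of the KB, and it is decidable for flat \alchi KBs.

We have not determined the combined complexity for flat KBs with disjunction, where
our procedure relies on MSO over trees. We also do not know whether decidability
extends to nominals, number restrictions or transitive roles. Bag semantics and the
size of the rewritings for \dlliter are further open topics.

\appendix

\section{Proofs of Propositions~\ref{prop:main} and~\ref{prop:agree}}

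Let $\M$ be a universal set of models of $\K$. It is nonempty because $\K$ is
satisfiable. An isomorphism sends outcomes to outcomes with the same parts, so only
the isomorphism types in $\M$ matter.

\begin{lemma}\label{lem:choice}
We have $\ev q_\I=\bigcup_\beta\ev q^\beta_\I$ and $\adm_\beta(q)\subseteq\adm(q)$.
If $\rho\in\ev q^\beta_\I$, then $\dom(\rho)\in\adm_\beta(q)$.
\end{lemma}
\begin{proof}
All claims follow by induction on $q$. For the first, note that the choices for two
operands are independent. Moreover, join, projection and filtering distribute over
unions, and $\setminus$ and $-$ distribute over unions in their left argument. Their
right argument does not depend on $\beta$.\qed
\end{proof}

\begin{lemma}\label{lem:total}
If $\omega$ is named and $\omega\in\ev q_\I$ for all $\I\in\M$, then
$\omega\in\mcp(q,\M)$. The converse holds if $\dom(\omega)=\vars(q)$.
\end{lemma}
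\begin{proof}
By Lemma~\ref{lem:choice}, each $\I\in\M$ has an outcome $(\beta,\omega)$, and
$\omega$ is its greatest part. For the converse, a part of $(\beta,\rho)$ with domain
$\vars(q)$ must equal $\rho$.\qed
\end{proof}

\begin{lemma}\label{lem:irr}
A homomorphism between irreducible models is an isomorphism. A canonical model that
is a core is irreducible, and is the only intended model up to isomorphism.
\end{lemma}
\begin{proof}
Let $h$ be a homomorphism between irreducible models. It has a section $s$, and $s$
has a section $s'$. Then $h=h\circ s\circ s'=s'$, so $s$ is inverse to $h$.

Let $\Can$ be a canonical core, and let $h:\J\to\Can$ be a homomorphism from a model.
Take a homomorphism $g:\Can\to\J$. Then $g\circ(h\circ g)^{-1}$ is a section of $h$,
so $\Can$ is irreducible. Since $\Can$ maps to every model, every intended model is
irreducible, and hence isomorphic to $\Can$.\qed
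\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
Requirement~\ref{r:adm} follows from Lemma~\ref{lem:choice}, and
Requirements~\ref{r:comp} and~\ref{r:inv}(b) from Lemma~\ref{lem:total}.

\emph{Requirement~\ref{r:ucq}.} A UCQ has $\adm(q)=\{\vars(q)\}$. By
Lemma~\ref{lem:total}, $\mcp(q,\M)$ consists of the named mappings that are answers
in all members of $\M$. Homomorphisms preserve answers to UCQs and $\M$ is universal,
so these are the certain answers.

\emph{Requirement~\ref{r:opt}.} Let $q=q_1\OPT q_2$, and let $(\beta_1,\rho_1)$ be an
outcome of $q_1$ in $\I$. If $\rho_1\sim\rho_2$ for some $\rho_2\in\ev{q_2}_\I$, take
$\beta_2$ with $\rho_2\in\ev{q_2}^{\beta_2}_\I$ and set $\rho=\rho_1\cup\rho_2$.
Otherwise take any $\beta_2$ and set $\rho=\rho_1$. With $\beta=\beta_1\cup\beta_2$,
the pair $(\beta,\rho)$ is an outcome of $q$ in $\I$. Since
$\adm_{\beta_1}(q_1)\subseteq\adm_\beta(q)$, every part of $(\beta_1,\rho_1)$ is a
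part of $(\beta,\rho)$. Thus each $\omega\in\mcp(q_1,\M)$ is a certain part for $q$.
Take an outcome of $q$ in a member of $\M$ that has $\omega$ as a part. It has
finitely many parts, so $\omega$ extends to a maximal certain one.

\emph{Requirement~\ref{r:prov}.} Let $q=q_1\UNION q_2$. Each outcome of $q$ comes
from an outcome of the selected operand with the same parts, and every outcome of an
operand occurs in this way. Let $\omega\in\mcp(q,\M)$ with
$\dom(\omega)\notin\adm(q_i)$. Every outcome that has $\omega$ as a part comes from
$q_j$. So $\omega$ is a certain part for $q_j$, and the outcome in which $\omega$ is
maximal comes from $q_j$. All certain parts for $q_j$ are certain for $q$. Hence
$\omega$ is still maximal in that outcome among the certain parts for $q_j$.

\emph{Requirement~\ref{r:sound}.} By induction, $\ev q_\I\subseteq\ev{q^+}_\I$, and
homomorphisms preserve answers to $q^+$. Let $\omega\in\mcp(q,\M)$ and let $\J$ be a
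model. Take $h:\I\to\J$ with $\I\in\M$, and $\rho\in\ev q_\I$ with
$\omega\preceq\rho$. Since $\omega$ is named,
$\omega\preceq h\circ\rho\in\ev{q^+}_\J$.

Now let $\M$ be the set of intended models. It is determined by the set of models,
which gives Requirement~\ref{r:inv}(a). If $\T=\emptyset$, then $\A$ is a canonical
core, so by Lemma~\ref{lem:irr} we may take $\M=\{\A\}$. Every outcome $(\beta,\rho)$
then has $\rho$ as its greatest part, and all parts are certain. With
Lemma~\ref{lem:choice}, this gives Requirement~\ref{r:sparql}.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:agree}]
Let $q_\beta$ be the branch selected by $\beta$. It leaves the right operands of
$\OPT$ unchanged. So by induction $\adm_\beta(q)=\adm(q_\beta)$ and
$\ev q^\beta_\Can=\ev{q_\beta}_\Can$. By Lemma~\ref{lem:choice}, the latter set
equals $\ev q_\Can\cap\ev{q_\beta}_\Can$. Over a single model all parts are certain,
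so the two definitions coincide. The second claim is Lemma~\ref{lem:irr}.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

Fix a flat KB $\K$ and a finite vocabulary $\Sigma$ that contains its concept and
role names. Let $\Bas$ consist of the concept names in $\Sigma$ and the existential
concepts in $\T$. We write $\tp_\I(d)$ for the set of members of $\Bas$ that hold at
$d$, and $\rol_\I(d,e)$ for the set of roles over $\Sigma$ that hold of $(d,e)$. Both
sets can only grow under a homomorphism.

\paragraph{Types and labels.}
A \emph{type} is a subset of $\Bas$ that satisfies the concept inclusions of $\T$,
read as propositional clauses. A \emph{label} is a pair $(P,u)$ of a set of roles
over $\Sigma$ and a type. Labels are ordered by componentwise inclusion. The label
$(P,u)$ \emph{witnesses} $\exists R.A$ if $R\in P$ and $A\in u\cup\{\top\}$. Let
$P^-$ be the set of inverses of the roles in $P$. For a type $t$, the triple
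$(t,P,u)$ is \emph{coherent} if
\begin{itemize}
\item $P$ and $P^-$ satisfy the role axioms, read as propositional clauses;
\item $t$ contains all members of $\Bas$ witnessed by $(P,u)$;
\item $u$ contains all members of $\Bas$ witnessed by $(P^-,t)$.
\end{itemize}
In a model, all triples $(\tp(d),\rol(d,e),\tp(e))$ are coherent.

For $a,b\in\aDom(\K)$, let $P_{ab}$ be the set of roles $R$ such that $R(a,b)$ follows
from $\A$ by the role inclusions. An \emph{anchoring} is a family
$(t_a)_{a\in\aDom(\K)}$ of types such that $A\in t_a$ whenever $A(a)\in\A$, and all
triples $(t_a,P_{ab},t_b)$ are coherent. The types of the individuals in any model
form an anchoring.

\paragraph{Forests.}
A \emph{forest} is a $\Sigma$-interpretation arranged in disjoint trees, whose roots
are the elements of $\aDom(\K)$ and whose nodes have at most $|\Bas|$ children. We
require that $\rol(a,b)=P_{ab}$ for roots $a,b$, and that every other role atom
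connects a node with its parent, in either direction.

We will twice use the following \emph{top-down construction}. Start from an
anchoring, which assigns a type to each root. Consider a node $d$ with assigned type
$t_d$. An existential concept in $t_d$ is \emph{open} at $d$ if it is not yet
witnessed. For a root, this means that no label $(P_{db},t_b)$ witnesses it. For a
node with parent $p$, it means that $(\rol(d,p),t_p)$ does not. Choose at most
$|\Bas|$ labels $(P,u)$ with $(t_d,P,u)$ coherent that together witness all open
concepts. For each, add a child $e$ with $\rol(d,e)=P$ and $t_e=u$. Finally, make a
concept name true at $d$ iff it belongs to $t_d$.

In the resulting forest, every member of $t_d$ holds at $d$. By coherence, no other
member of $\Bas$ does. So $\tp(d)=t_d$ for all $d$, and the forest is a model of
$\K$.

\paragraph{Supports.}
Let $\I$ be a model, and let $W$ be a set of pairs $(d,t)$ of an element $d$ and a
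type $t\subseteq\tp_\I(d)$. A \emph{$W$-link} from a pair $(d,t)$, which need not be
in $W$, is a triple $(P,u,e)$ such that $(e,u)\in W$, $P\subseteq\rol_\I(d,e)$, and
$(t,P,u)$ is coherent. It witnesses the concepts that its label $(P,u)$ witnesses. We
call $W$ a \emph{support} in $\I$ if, for all $(d,t)\in W$, each existential concept
in $t$ is witnessed by a $W$-link from $(d,t)$. An anchoring $(t_a)$ is \emph{in} $W$
if all pairs $(a,t_a)$ are.

The set of all pairs $(d,\tp_\I(d))$ is a support, and a union of supports is a
support. If $g:\I\to\I'$ is a homomorphism between models, then
$g(W)=\{(g(d),t)\mid(d,t)\in W\}$ is a support in $\I'$. Moreover, $g$ sends
$W$-links to $g(W)$-links with the same label.

\begin{definition}[Tight forests]
A forest $\F$ that is a model of $\K$ is \emph{tight} if the following hold for every
support $W$ in $\F$.
\begin{description}
\item[(T1)] Every anchoring in $W$ equals $(\tp_\F(a))_a$.
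\item[(T2)] For every node $d$ and child $e$ of $d$, some existential concept in
$\tp_\F(d)$ is witnessed by no $W$-link from $(d,\tp_\F(d))$ other than the
\emph{full link} $(\rol_\F(d,e),\tp_\F(e),e)$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:tightirr}
Every tight forest $\F$ is irreducible.
\end{lemma}
\begin{proof}
Let $h:\J\to\F$ be a homomorphism from a model. The pairs $(h(d'),\tp_\J(d'))$ form a
support $W$ in $\F$. We define $s$ top-down so that $h(s(d))=d$ and
$\tp_\J(s(d))=\tp_\F(d)$. For roots, $s(a)=a$ works by (T1).

Suppose that $s(d)$ is defined and that $e$ is a child of $d$. Take the concept given
by (T2), and an element $e'$ that witnesses it at $s(d)$ in $\J$. Then
$(\rol_\J(s(d),e'),\tp_\J(e'),h(e'))$ is a $W$-link from $(d,\tp_\F(d))$ that
witnesses this concept. So it is the full link, and we set $s(e)=e'$.

The map $s$ preserves concept names and the atoms between parents and children. The
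role atoms between roots hold in every model. So $s$ is a section of $h$.\qed
\end{proof}

\begin{lemma}\label{lem:exists}
Every model $\I$ of $\K$ receives a homomorphism from a tight forest.
\end{lemma}
\begin{proof}
Let $W^*$ be the greatest support in $\I$. We run the top-down construction from a
componentwise minimal anchoring $(t_a)$ in $W^*$. Along the way we define a map $g$
into $\I$ with $g(a)=a$ and $(g(d),t_d)\in W^*$.

A \emph{cover} at $d$ is a finite set of $W^*$-links from $(g(d),t_d)$ that together
witness all concepts open at $d$. Covers exist because $W^*$ is a support. The
\emph{weight} of a cover is the set of labels that are less than or equal to the label
of one of its links. Choose a cover of inclusion-minimal weight, and remove redundant
links one at a time. The weight remains minimal. At most $|\Bas|$ links are left, and
their labels are pairwise incomparable. For each remaining link $(P,u,m)$, add a
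child $e$ with label $(P,u)$, and set $g(e)=m$. This yields a forest model $\F$ and a
homomorphism $g:\F\to\I$.

Let $W$ be a support in $\F$, so that $g(W)\subseteq W^*$. An anchoring in $W$ is in
$W^*$ and lies below $(t_a)$. By minimality it equals $(t_a)$, which proves (T1).

Suppose that (T2) fails for $d$ and $e$. For each concept open at $d$, pick a
$W$-link from $(d,t_d)$ that witnesses it and is not the full link to $e$. If
$(P,u,f)$ is a picked link, then $f$ witnesses an open concept at $d$ in $\F$. So $f$
is a child of $d$, and $(P,u)$ is at most the label of $f$. Hence the images of the
picked links under $g$ form a cover whose weight is contained in the chosen weight.
By minimality, the two weights are equal. Some picked link $(P,u,f)$ therefore
satisfies
$$\text{label of }e\ \le\ (P,u)\ \le\ \text{label of }f.$$
By incomparability, $f=e$. This link is then the full link to $e$, a
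contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:horn}
If $\K$ is flat and Horn, then it has a canonical forest model $\Can$ whose only
endomorphism is the identity. Each node has one of at most $4^{|\Bas|}$
\emph{states}, which determines its type and the labels and states of its children.
This transition table and the states of the roots can be computed in exponential
time, and in polynomial time for fixed $\T$ and $\Sigma$.
\end{lemma}
\begin{proof}
Let $\Typ$ be the greatest set of types such that each existential concept in each
$t\in\Typ$ is witnessed by a label $(P,u)$ with $u\in\Typ$ and $(t,P,u)$ coherent. It
can be computed in exponential time by repeatedly deleting types that violate this
condition. It contains all types realized in models of $\K$.

Since $\T$ is Horn, types and coherent triples are closed under componentwise
intersection. So the intersections of two members of $\Typ$ form a set with the above
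property, and $\Typ$ is closed under intersection. For each existential concept
$E\in t\in\Typ$, there is therefore a least label $\ell(t,E)$ among the witnessing
labels above.

Likewise, there is a least anchoring $(t_a)$ with types in $\Typ$. To compute it,
start with the least members of $\Typ$ that contain the asserted concept names. While
some $(P_{ab},t_b)$ witnesses a member of $\Bas$ outside $t_a$, enlarge $t_a$ to the
least member of $\Typ$ that also contains this concept. The types stay below every
anchoring with types in $\Typ$, and there are at most $|\Bas|\cdot|\aDom(\K)|$ steps.

Run the top-down construction from $(t_a)$. Give each node $d$ one child for each
maximal element of $\{\ell(t_d,E)\mid E\text{ is open at }d\}$. Call the result
$\Can$. The state of $d$ consists of $t_d$ and the set of concepts open at $d$.

To map $\Can$ into a model $\I$, note that $t_a\subseteq\tp_\I(a)$. Suppose that $d$
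is sent to $m$ with $t_d\subseteq\tp_\I(m)$, and that the child $e$ has label
$\ell(t_d,E)$. Let $m'$ witness $E$ at $m$. Intersect the coherent triples
$(t_d,\ell(t_d,E))$ and $(\tp_\I(m),\rol_\I(m,m'),\tp_\I(m'))$. Since $\ell(t_d,E)$
is least, we get $\ell(t_d,E)\le(\rol_\I(m,m'),\tp_\I(m'))$. So $e$ can be sent to
$m'$.

Finally, let $f$ be an endomorphism of $\Can$. It fixes the roots. Suppose that it
fixes $d$, and that the child $e$ has label $\ell(t_d,E)$ with $E$ open. Then $f(e)$
witnesses $E$ at $d$, so it is a child of $d$, and its label is at least that of $e$.
By maximality, $f(e)=e$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:flat}]
The first claim follows from Lemmas~\ref{lem:tightirr} and~\ref{lem:exists}. Together
with Lemma~\ref{lem:irr}, they show that the irreducible models are exactly the tight
forests, up to isomorphism.

Expand each forest with the child relation, a predicate $\Name$ for the roots, and
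unary predicates that mark the concept assertions of $\A$. Being a model is then
expressed by an FO sentence $\mu$. A support and an anchoring can each be encoded by
one set variable per type. The conditions on them, including (T1) and (T2), are
first-order. So tightness is expressed by
\begin{equation}\label{eq:mso}
\mu\wedge\forall\bar Z\,\tau,
\end{equation}
where $\bar Z$ is a tuple of set variables, and the FO formulas $\mu$ and $\tau$ are
computable from $\T$ and $\Sigma$. The Horn case follows from Lemmas~\ref{lem:horn}
and~\ref{lem:irr}.\qed
\end{proof}

\section{Complexity Proofs}

From now on, $\Sigma$ also contains the concept and role names of the query. Formulas
may use the predicate $\Name$ for $\aDom(\K)$. For an individual $c$ in the query, we
treat ``$x=c$'' as a unary predicate, which holds of at most one root.

\subsection{Queries, Formulas and Forests}

\paragraph{From queries to formulas.}
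We adapt the usual translation of \sparql into logic (cf.~\cite{ag}). The formula
$\varphi_{q,\beta,X}$ has free variables $X$, and defines the members of
$\ev q^\beta_\I$ with domain $X$. We put
$\varphi_{q,X}=\bigvee_\beta\varphi_{q,\beta,X}$.
\begin{itemize}
\item For a triple pattern $\alpha$, take $\alpha$ if $X=\vars(\alpha)$, and false
otherwise.
\item For $\UNION$, take the formula of the selected operand.
\item For $\SELECT_Z\,q_1$, take
$\bigvee_{Y\cap Z=X}\exists(Y{\setminus}X)\,\varphi_{q_1,\beta,Y}$.
\item For $\JOIN$, take
$\bigvee_{X_1\cup X_2=X}(\varphi_{q_1,\beta,X_1}\wedge\varphi_{q_2,\beta,X_2})$.
\item For $\OPT$, add to the formula for $\JOIN$ the disjunct
$\varphi_{q_1,\beta,X}\wedge\bigwedge_Y\neg\exists(Y{\setminus}X)\,\varphi_{q_2,Y}$.
\item For $\MINUS$, take only this disjunct, with $Y$ ranging over sets that meet
$X$.
\item For $\FILTER$, conjoin to $\varphi_{q_1,\beta,X}$ the Boolean combination of
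equalities which says that a mapping with domain $X$ makes $\gamma$ true.
\end{itemize}
Here all sets range over the variables of the query. Next, let
\begin{align*}
\psi_{\beta,Y}&=\bigvee_{Z\supseteq Y}\exists(Z{\setminus}Y)\Big(\varphi_{q,\beta,Z}
\wedge\bigwedge_{y\in Y}\Name(y)\wedge\bigwedge_{z\in Z\setminus Y}\neg\Name(z)\Big),\\
\sigma_X&=\bigvee_{\beta:\,X\in\adm_\beta(q)}\ \bigvee_{Y\supseteq X}
\exists(Y{\setminus}X)\,\psi_{\beta,Y}.
\end{align*}
The first formula defines the greatest named restrictions, with domain $Y$, of
members of $\ev q^\beta_\I$. The second defines the parts with domain $X$. So a named
mapping $\omega$ with domain $X$ is in $\mcp(q,\M)$ iff the following two conditions
hold.
\begin{description}
\item[(A1)] $\sigma_X(\omega)$ holds in all members of $\M$.
\item[(A2)] There are $\beta$ with $X\in\adm_\beta(q)$ and a named
$\eta\succeq\omega$ with domain $Y\subseteq\vars(q)$ such that $\psi_{\beta,Y}(\eta)$
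holds in some member of $\M$, and for each $X'\in\adm_\beta(q)$ with
$X\subsetneq X'\subseteq Y$, the formula $\sigma_{X'}(\eta|_{X'})$ fails in some
member of $\M$.
\end{description}
Let $\chi_X$ be the restriction of $\sigma_X$ to the pairs $(\beta,Y)$ for which $X$
is maximal among the members of $\adm_\beta(q)$ contained in $Y$. Then
\begin{equation}\label{eq:single}
\omega\in\mcp(q,\{\Can\})\quad\text{iff}\quad\Can\models\chi_X(\omega).
\end{equation}
The syntax trees of all these formulas have polynomial depth and at most exponential
fan-in. They can be computed in exponential time.

\paragraph{Difference in SJO.}
Suppose that the concepts $\n{One}$ and $\n{Zero}$ are nonempty and disjoint in $\I$,
and that all answers to $q_1$ and $q_2$ have domain $X$. For a fresh variable $v$,
let
$$q_1\ominus q_2=\SELECT_X\big((q_1\OPT(q_2\JOIN\n{One}(v)))\JOIN\n{Zero}(v)\big).$$
The last join succeeds exactly when the $\OPT$ leaves $v$ unbound. So
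$q_1\ominus q_2$ returns the answers to $q_1$ that are not answers to $q_2$.

\paragraph{Composition.}
Consider forests expanded as above, possibly with finitely many further unary
predicates. The \emph{root structure} consists of the roots, the role atoms between
them (including loops), and the marks for assertions and individuals. All remaining
atoms belong to the trees. The \emph{$k$-colour} of a tree is its FO theory up to
quantifier rank $k$, with the root as a constant. There are finitely many
$k$-colours. The next lemma is an instance of the method of Feferman and
Vaught~\cite{fv}.

\begin{lemma}\label{lem:comp}
For each FO formula $\theta(\bar x)$ of quantifier rank at most $k$, there is an FO
formula $\theta'(\bar x)$ such that, for all forests and roots $\bar a$,
$\theta(\bar a)$ holds in the forest iff $\theta'(\bar a)$ holds in its root
structure expanded with the $k$-colours of the trees.
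\end{lemma}
\begin{proof}
Suppose that Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game on two
coloured root structures with distinguished tuples. She then wins on the forests as
follows. When Spoiler plays in the tree at $a$, she plays $a$ in the root game and
obtains a root $a'$ of the same colour. She answers with her winning strategy for the
trees at $a$ and $a'$. This wins because atoms between different trees only involve
roots. So the truth of $\theta(\bar a)$ depends only on the rank-$k$ theory of
$\bar a$ in the coloured root structure. There are finitely many such theories, and
each is expressed by one formula.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dec}}

\paragraph{Decidability.}
Conditions (A1) and (A2) reduce the problem to finitely many questions of the
following form: does some tight forest satisfy a given FO formula $\theta(\bar a)$,
where $\bar a$ are roots? The forests for $\K$ can be encoded by finitely many
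subsets of a full tree of fixed finite degree. These subsets record the nodes that
are present, their concept names, and the roles that connect them to their parents.
By~\eqref{eq:mso}, the question becomes an MSO sentence about this tree. Its truth is
decidable by Rabin's theorem~\cite{rabin}.

\paragraph{Upper bound.}
Fix $\T$, $q$ and $\Sigma$. We show that the above question is in $\SP$. Let $k$
bound the quantifier ranks of $\theta$, $\mu$ and $\tau$. The \emph{profile} of a
tree is the set of $k$-colours of its expansions by $\bar Z$. It determines the
$k$-colour of the tree itself. The set of profiles of all possible trees is finite
and independent of $\A$, so it can be built into the algorithm.

The algorithm computes the root structure and guesses a profile for each root. It
checks $\mu\wedge\theta(\bar a)$. It then universally chooses a member of the profile
of each root, and checks $\tau$. By Lemma~\ref{lem:comp}, both checks take polynomial
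time. The algorithm is correct because an expansion of a forest is an independent
choice of an expansion of each tree.

It follows that (A1) is in $\PP$. Condition (A2) is in $\SP$, since it amounts to
guessing $\beta$ and $\eta$ and answering a constant number of such questions
positively.

\paragraph{Lower bound.}
We use the saturation technique of Eiter and Gottlob~\cite{eg}. Let $\T$ consist of
the following axioms, for $i=1,2,3$:
\begin{gather*}
\n{Var}\sqsubseteq\n T\sqcup\n F,\qquad
\exists\n{pos}_i.\n T\sqsubseteq\n L_i,\qquad
\exists\n{neg}_i.\n F\sqsubseteq\n L_i,\qquad
\n L_1\sqcap\n L_2\sqcap\n L_3\sqsubseteq\n{Sat},\\
\exists\n{term}.\n{Sat}\sqsubseteq\n{Win},\qquad
\exists\n{univ}.\n{Win}\sqsubseteq\n T,\qquad
\exists\n{univ}.\n{Win}\sqsubseteq\n F.
\end{gather*}
Call a model \emph{ground} if its domain is $\aDom(\K)$, its role atoms are those of
$\A$, and it only uses symbols of $\K$. No existential concept occurs on a right-hand
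side, so every model contains an inclusion-minimal ground model. If the larger model
is irreducible, then the inclusion has a section, and the two are equal. Conversely,
a minimal ground model receives a homomorphism from an irreducible model. This is an
inclusion between ground models, hence an equality. So the intended models are the
minimal ground models.

Let $\Phi=\exists\bar x\forall\bar y\,\delta$, where $\delta$ is a disjunction of
terms with three literals each. Its ABox has an individual $a$, and one individual
for each variable and each term. It contains $\n{Var}(v)$ for each variable $v$,
$\n{univ}(y,a)$ for each $y$ in $\bar y$, and $\n{term}(a,m)$ for each term $m$. It
also contains $\n{pos}_i(m,v)$ or $\n{neg}_i(m,v)$ if the $i$-th literal of $m$ is
$v$ or $\neg v$, respectively.

We claim that $\Phi$ is true iff some minimal ground model contains $\n{Win}(a)$. For
an assignment $\nu$ to $\bar x$, let $\I_\nu$ be the least model that labels $\bar x$
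according to $\nu$ and contains $\n{Win}(a)$. It labels each $y$ in $\bar y$ with both
$\n T$ and $\n F$. Every model with $\n{Win}(a)$ contains some $\I_\nu$. If
$\forall\bar y\,\delta$ holds under $\nu$, then every model contained in $\I_\nu$
satisfies a term and so contains $\n{Win}(a)$. In this case $\I_\nu$ is minimal.
Otherwise, a falsifying extension of $\nu$ generates a smaller model without
$\n{Win}(a)$. This proves the claim.

It is $\DP$-hard to decide, for two such formulas, whether $\Phi_1$ is false and
$\Phi_2$ is true. Take the disjoint union of their ABoxes, with distinguished
individuals $a_1$ and $a_2$. Using fresh individuals $b,c_0,c_1$, add
$$\n{First}(a_1),\ \n G(a_2),\ \n G(b),\ \n{Win}(b),\ \n e(b,b),\ \n{Zero}(c_0),\
\n{One}(c_1).$$
A minimal ground model is an independent choice of one for each of the two ABoxes,
together with these atoms. Let $\omega=\{x\mapsto a_1\}$, and let $q$ be
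$$\SELECT_{\{x,z\}}\big((\n{First}(x)\ominus\n{Win}(x))\JOIN
((\n G(y)\JOIN\n{Win}(y))\OPT\n e(y,z))\big).$$
Then $\adm(q)=\{\{x\},\{x,z\}\}$. If $\Phi_1$ is true, then some intended model has
no outcome, and there is no answer. If $\Phi_1$ is false, then
$\omega'=\{x\mapsto a_1,z\mapsto b\}$ is an answer in each intended model, so
$\omega$ and $\omega'$ are certain parts. The only other possible answer in such a
model is $\omega$, and it occurs iff $\n{Win}(a_2)$ holds. Hence $\omega$ is maximal
in some outcome iff $\Phi_2$ is true.\qed

\subsection{Proof of Proposition~\ref{prop:horn}}

By~\eqref{eq:single}, we must evaluate $\chi_X$ in the forest $\Can$ of
Lemma~\ref{lem:horn}.

\paragraph{Data complexity and rewritability.}
The state of a root determines its tree up to isomorphism, and hence its colour. By
Lemma~\ref{lem:comp}, a fixed FO formula defines the answers in the root structure
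expanded with states. This structure is computable in polynomial time. Hardness
follows from Requirement~\ref{r:ucq}, because instance checking is
\textsc{PTime}-hard in data complexity for axioms of the forms
$\exists r.A\sqsubseteq B$ and $A_1\sqcap A_2\sqsubseteq B$~\cite{datacompl}.

The state of $a$ is FO-definable from the relations ``$R\in P_{ab}$'' and
``$B\in t_a$''. The first is a disjunction of ABox atoms. The second is equivalent to
$\K\models B(a)$, because $\Can$ is canonical. For \dlliter, this is FO-definable in
the ABox~\cite{dllite}. Substituting these definitions gives the rewriting.

\paragraph{Combined complexity.}
Let $k$ be the quantifier rank of $\chi_X$, let $r=7^k$, and let $N=4^{|\Bas|}$. By
Gaifman's theorem~\cite{gaifman}, two tuples of $\Can$ with isomorphic
$r$-neighbourhoods satisfy the same formulas of rank at most $k$. Put $L=2r+N+2$.

We claim the following. If all nodes in $\bar d$ have depth at most $H$, then for
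every node $e$ there is a node $e'$ of depth at most $H+L$ such that $\bar de$ and
$\bar de'$ have isomorphic $r$-neighbourhoods.

Assume that $e$ has depth greater than $H+L$. Let $p$ be its ancestor $r$ levels up,
and let $p_0$ be its ancestor at depth $H+r+2$. Remove segments between equal states
from the path from $p_0$ to $p$. This gives a node $p'$ that lies fewer than $N$
levels below $p_0$ and has the same state as $p$. The subtrees at $p$ and $p'$ are
isomorphic. Let $e'$ be the image of $e$, which has depth at most $H+L$. The
$r$-neighbourhoods of $e$ and $e'$ lie in these subtrees, at depth at least $H+r+2$.
That of $\bar d$ lies at depth at most $H+r$, so it neither meets them nor shares an
atom with them. This proves the claim.

The free variables of $\chi_X$ denote roots. By the claim and induction, a quantifier
in the scope of $j-1$ others can be restricted to nodes of depth at most $jL$. Such a
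node is written as a root followed by at most exponentially many labels. With the
table of Lemma~\ref{lem:horn}, one can check in exponential time that a word denotes
a node, and whether an atom holds of given nodes. An alternating machine now
evaluates $\chi_X$ top-down, guessing a node at each quantifier and an operand at each
connective. It runs in exponential time. Its number of alternations is bounded by the
depth of $\chi_X$, which is polynomial.\qed

\subsection{Proof of Proposition~\ref{prop:hard}}

Consider sentences $\Phi=Q_1f_1\dots Q_mf_m\,Q'_1p_1\dots Q'_lp_l\,\delta$. Here the
$Q_i,Q'_j$ are quantifiers, the $f_i$ range over Boolean functions of given arities,
and the $p_j$ range over truth values. The matrix $\delta$ is a Boolean combination
of variables $p_j$ and of atoms $f_i(\bar p)$. Deciding the truth of $\Phi$ is
\AEXP-complete~\cite[Proposition~2.3 and Lemma~3.10]{hklv}. Let $n\ge1$ bound the
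arities.

The KB $\K_0$ has the ABox $\{\n D(c_0),\n D(c_1),\n{Zero}(c_0),\n{One}(c_1)\}$ and
the axioms
$$\n D\sqsubseteq\exists r_b,\qquad\exists r_b^-\sqsubseteq\n D\qquad(b=0,1),\qquad
\n{One}\sqcap\n{Zero}\sqsubseteq\bot.$$
We write an FO sentence without equality, whose quantifiers range over $\n D$. Such a
sentence translates in polynomial time into an SJO query that is equivalent to it in
all models of $\K_0$. Indeed, an atom is joined with $\n D(x)$ for each of its
variables $x$, conjunction becomes $\JOIN$, and existential quantification becomes
$\SELECT$. Negation becomes the difference $\ominus$ from the join of $\n D(c_0)$ and
of $\n D(x)$ for all free variables $x$.

A \emph{walk} is a sequence of consecutive $r_0$- and $r_1$-edges inside $\n D$, and
it spells a binary word. Let $x\approx y$ abbreviate
$$\forall z\bigwedge_{b=0,1}\big((r_b(x,z)\leftrightarrow r_b(y,z))\wedge
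(r_b(z,x)\leftrightarrow r_b(z,y))\big).$$
This is an equivalence relation, and an endpoint of an edge can be replaced with any
equivalent element. Using the classical doubling trick (see~\cite{fr}), define
$\Walk_0(x,y)=r_0(x,y)\vee r_1(x,y)$, and let $\Walk_{j+1}(x,y)$ be
$$\exists z\forall u\forall w\big(((u\approx x\wedge w\approx z)\vee
(u\approx z\wedge w\approx y))\to\Walk_j(u,w)\big),$$
with fresh bound variables. The formula $\Walk_j$ has $O(j+1)$ symbols. It says that
there is a walk of length $2^j$ from $x$ to $y$.

An element $v$ stands for the bit $1$ if $\n{One}(v)$ holds, and for $0$ otherwise.
Both bits occur in $\n D$. A tuple $\bar v=v_0\dots v_{n-1}$ thus stands for a number
$i<2^n$. Let $\Bit_b(y,\bar v)$ be
\begin{multline*}
\exists z_0\dots z_n\,z'_0\dots z'_n\Big(z_0\approx c_0\wedge r_b(z_n,z'_0)\wedge
z'_n\approx y\ \wedge\\
\bigwedge_{j<n}\big[(\n{One}(v_j)\wedge\Walk_j(z_j,z_{j+1})\wedge
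z'_j\approx z'_{j+1})\\
{}\vee(\neg\n{One}(v_j)\wedge z_j\approx z_{j+1}\wedge
\Walk_j(z'_j,z'_{j+1}))\big]\Big).
\end{multline*}
The unprimed variables account for $i$ edges, and the primed ones for $2^n-1-i$
edges. So the formula says that some walk of length $2^n$ from $c_0$ to $y$ has the
letter $b$ at position $i$, counting from $0$. Let
$$\Amb=\exists y\exists\bar v\,(\Bit_0(y,\bar v)\wedge\Bit_1(y,\bar v)).$$
It says that two walks of length $2^n$ from $c_0$ spell different words and have the
same endpoint.

Obtain $\Phi^*$ from $\Phi$ as follows. Let each $f_i$ range over the elements that
satisfy $\Walk_n(c_0,f_i)$, and let each $p_j$ range over $\n D$. Replace each
propositional atom $p_j$ with $\n{One}(p_j)$, and each atom $f_i(\bar p)$ with
$\Bit_1(f_i,\bar p,c_0,\dots,c_0)$.

In any model of $\K_0$, every word of length $2^n$ is spelled by a walk from $c_0$.
If $\Amb$ fails, then each endpoint of such a walk determines its word, which we read
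as a truth table. So in such a model, $\Phi^*$ holds iff $\Phi$ is true.

Let $q$ be the translation of $\Amb\vee\Phi^*$. If $\Phi$ is true, then this sentence
holds in all models of $\K_0$. Suppose that $\Phi$ is false. The two disjoint
infinite binary trees rooted at $c_0$ and $c_1$ form a model of $\K_0$ in which
$\Amb$ fails. Some $\I\in\M$ maps homomorphically to this model. Homomorphisms
preserve walks and their words, so $\Amb$ fails in $\I$, and then so does $\Phi^*$.
Since $\vars(q)=\emptyset$, Lemma~\ref{lem:total} shows that the empty mapping
belongs to $\mcp(q,\M)$ iff $\Phi$ is true.\qed

\end{document}
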